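# Convergence of End-to-end TD-learning without Reversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end linear TD trains a state representation and a linear head together. Tang and Munos (2023) proved that its value error decreases when the Markov chain is reversible. They left open where the error ends up and whether reversibility can be relaxed. For a scalar reward, we remove the assumption. On every chain, and with any number of features, almost every initialization whose layer imbalance is below an explicit threshold converges exponentially to the true value function. The threshold is infinite for reversible chains. Over doubly stochastic chains its worst-case value is optimal up to a universal constant, as we show by constructing an attracting periodic orbit. For multiple rewards, we extend the decrease property to nearly reversible chains under a spectral gap condition, and we identify the limiting representation.

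## 1 Introduction

With fixed linear features, on-policy temporal difference (TD) learning converges whether or not the chain is reversible (Tsitsiklis and Van Roy, 1997). Once the features are trained too, the dynamics is non-linear and in general is not a gradient flow. The simplest model of this situation predicts values by
$$U=\Phi w$$
and applies semi-gradient updates to both the representation $\Phi$ and the weight $w$.

Tang and Munos (2023) showed that on a reversible chain these updates descend a weighted value error. Reversibility excludes any chain with a one-way transition, and a decreasing error need not reach its minimum. This leads to our question: on a general chain, when does end-to-end TD find the value function? Existing guarantees for non-reversible chains rely on lazy training, a uniformly well-conditioned tangent kernel, or added regularization (see Section 6). We study the unmodified dynamics and make three contributions.

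**Convergence on every chain.** For a scalar reward, one inequality on the initialization guarantees that the parameters converge. Outside a null set of initializations, the value error tends to zero exponentially (Theorem 1). The inequality always holds for reversible chains. On any other chain it holds once the initial features are small enough or are trained fast enough.

**A matching counterexample.** If the constant in the inequality is enlarged by a universal factor, the conclusion fails on an open set of initializations (Theorem 2). The predictions then oscillate forever, although the model can represent the value function exactly.

**Limit representations for multiple rewards.** Near a reversible problem with simple spectrum, a corrected value error decreases strictly. The representation almost always converges to a top invariant subspace (Theorem 3).

## 2 Background

Fix a policy and omit it from the notation. Let $P$ be the transition matrix on $n$ states, with a stationary distribution $d>0$, and let $D=\operatorname{diag}(d)$. For a discount $\gamma\in[0,1)$ and rewards $R\in\mathbb R^{n\times h}$, the value function is $V=(I-\gamma P)^{-1}R$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and inner product, and $\|\cdot\|$ for the operator norm. Define
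$$A=\frac{D(I-\gamma P)}{d_{\max}},\qquad J=\frac{A-A^T}{2},\qquad \chi=\sqrt{(1-\gamma^2)\frac{d_{\min}}{d_{\max}}}\in(0,1].$$
We use the following quantitative form of the positive definiteness of $A$.

**Lemma 1.** *For all $x$, we have $2\langle x,Ax\rangle\ge|Ax|^2+\chi^2|x|^2$. Consequently $\langle x,Ax\rangle\ge\chi|x||Ax|$ and $\frac12\chi^2|x|\le|Ax|\le2|x|$.*

We measure *irreversibility* by
$$\iota=\min\{1,\ 10\,\|J\|\,\|A^{-1}\|\}.$$
It vanishes when the chain is reversible, that is, when $DP=P^TD$.

## 3 End-to-end linear TD-learning: dynamics and imbalance

Let $\Phi\in\mathbb R^{n\times k}$ and $w\in\mathbb R^{k\times h}$. With learning rates $\eta_\Phi,\eta_w>0$, the dynamics of Tang and Munos is
$$\dot\Phi=\eta_\Phi D\big(R-(I-\gamma P)\Phi w\big)w^T,\qquad \dot w=\eta_w\Phi^TD\big(R-(I-\gamma P)\Phi w\big).\tag{1}$$
Define the *imbalance* $\delta$ by
$$C=\sqrt{\eta_w/\eta_\Phi}\;\Phi^T\Phi-\sqrt{\eta_\Phi/\eta_w}\;ww^T,\qquad \delta=\max\{0,\lambda_{\max}(C)\}.$$

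Multiply $\Phi$ by $(\eta_w/\eta_\Phi)^{1/4}$, divide $w$ by the same factor, and rescale time. This preserves $U=\Phi w$, gives $C=\Phi^T\Phi-ww^T$, and turns (1) into
$$\dot\Phi=gw^T,\qquad \dot w=\Phi^Tg,\qquad\text{where } e=V-U,\quad g=Ae.\tag{2}$$
All proofs use (2), abbreviated $\dot\theta=f(\theta)$ with $\theta=(\Phi,w)$. The weighted value error is $E=\frac12\langle e,Ae\rangle$, which is that of Tang and Munos divided by $d_{\max}$.

**Lemma 2.** *The matrix $C$ is constant in time. Every trajectory is bounded, with a bound depending only on $h$ and on upper bounds for $|\theta_0|$, $|V|$ and $1/\chi$.*

## 4 Value approximation error without reversibility

In this section the reward is scalar ($h=1$) and $V\ne0$.

Monotonicity of $E$ itself does not extend beyond reversible chains. Take $k=1$ and $w=0$. Then
$$\dot E=-\langle (A-J)V,\Phi\rangle\langle AV,\Phi\rangle.$$
If $JV\neq0$, the vectors $(A-J)V$ and $AV$ are distinct and have the same positive inner product with $V$, so they are linearly independent. Hence $\dot E>0$ for some arbitrarily small $\Phi$. Convergence, however, does extend.

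**Theorem 1.** *Let the chain, the number of features and the learning rates be arbitrary. Suppose that the initialization satisfies*
$$\iota\,\delta\le10^{-4}\chi^2|V|.\tag{3}$$
*Then $(\Phi_t,w_t)$ converges, and one of the following holds.*

1. *$\Phi_tw_t\to V$ exponentially fast.*
2. *The limit is an unstable critical point, with $w=0$ and $\Phi^TDR=0$.*

*The second case occurs only for a Lebesgue-null set of initializations. If $\iota<1$, then in addition*
$$\tilde E=E+\langle e,V\rangle\langle e,JV\rangle/|V|^2$$
*decreases strictly away from critical points.*

*Proof sketch.* For $\iota<1$, the dynamics stays within a fixed angle of the gradient flow of $\tilde E$. The main case is $\iota=1$, where we use three functions. A Bregman-type distance to the solution decreases while $|w|$ is not small. The quantity $\langle U,AV\rangle$ increases while $|w|$ is very small. To rule out trajectories that settle in neither region, we follow the vector $\Phi^Ty-\frac13|w|^2w$. Here $y=(A+\lambda I)^{-1}AV$ is a regularized value function, with $\lambda$ matched to the amplitude of the trajectory. This choice gives the optimal power of $\chi$. The full proof is in Appendix B. ∎

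For a reversible chain, (3) always holds and $\tilde E=E$. We thus recover the decrease proved by Tang and Munos for $h=1$, and also obtain its limit. For an arbitrary chain, (3) holds for every $w_0$ as soon as
$$\sqrt{\eta_w/\eta_\Phi}\;\|\Phi_0\|^2\le10^{-4}(1-\gamma^2)\frac{d_{\min}}{d_{\max}}|V|.$$
This condition involves no mixing time and no explicit dependence on $n$ or $k$. It includes arbitrarily small initializations, from which the features must move far.

**Sharpness of the threshold.** For doubly stochastic chains with uniform $d$, Theorem 1 covers every $\delta\le10^{-4}(1-\gamma^2)|V|$. This order cannot be improved.

**Theorem 2.** *Let $P$ be the deterministic cycle on $n\ge4\cdot10^4$ states, let $\gamma=\cos(2\pi/n)$, and let $k=h=1$. There is a reward for which (1) has a non-constant periodic orbit with*
$$\delta=10^4(1-\gamma^2)|V|\qquad\text{and}\qquad|\Phi_tw_t-V|>0.98\,|V|\quad\text{for all }t.$$
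*Every initialization in an open neighborhood of this orbit converges to a non-constant periodic orbit. Such an open set also exists for all nearby chains, including aperiodic ones.*

Along the orbit, $w$ returns to zero and changes sign twice per period. Each sign change undoes the progress made since the previous one. The proof is in Appendix C. We have not optimized the constants, and we do not claim that the factor $d_{\min}/d_{\max}$ is necessary.

## 5 Characterizing limit representations with multiple rewards

Now let $h$ be arbitrary and put $m=\min(n,h)$. When $k<m$, the rewards compete for features, and small imbalance no longer forces every trajectory to converge.

**A balanced periodic orbit.** Take $\gamma>0$ and any non-symmetric circulant chain on three states. Identify the plane orthogonal to the constants with $\mathbb C$. On this plane $A$ multiplies by a non-real number $\alpha$. Let $k=1$, $h=2$, and let $V$ have the columns $1$ and $i$. Viewing $w$ as a complex number, (2) becomes
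$$\dot\Phi=\alpha(w-|w|^2\Phi),\qquad \dot w=\bar\alpha\Phi-(\operatorname{Re}\alpha)|\Phi|^2w.$$
Write $\alpha/(\operatorname{Re}\alpha+\frac i2\operatorname{Im}\alpha)=\rho^2u$ with $\rho>0$ and $|u|=1$. Substitution shows that
$$w_t=\rho\exp\big(-\tfrac i2\rho^2t\operatorname{Im}\alpha\big),\qquad \Phi_t=uw_t$$
is a periodic solution with $C=0$.

This chain can be arbitrarily close to a reversible one, at which $V^TAV$ has a double eigenvalue. Excluding such ties restores convergence.

**Theorem 3.** *Let $(P_0,R_0)$ be an irreducible reversible problem for which $V_0^TA_0V_0$ has $m$ distinct positive eigenvalues. Fix $k$, the learning rates, and any bounded set $\Theta$ of initializations. The following hold for every $(P,R)$ in a neighborhood of $(P_0,R_0)$, reversible or not.*

1. *There is a smooth function $\tilde E(U)$ with $\sup|\tilde E-E|=O(\|J\|)$ such that $\frac d{dt}\tilde E\le-\frac12|\dot\theta|^2$ along (2), for every trajectory from $\Theta$.*
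2. *Every trajectory from $\Theta$ converges.*
3. *For almost every initialization in $\Theta$, the limit is as follows. If $k\ge m$, then $\Phi w=V$. If $k\le m$, then $\Phi$ spans the top-$k$ eigenspace of $(I-\gamma P)^{-1}RR^TD$, whose nonzero eigenvalues are positive and simple.*

*Proof sketch.* At critical points, $U$ takes only finitely many values. We correct $E$ near each of them so that its gradient there equals $-g$. The remaining discrepancy is $O(\|J\|\,|\dot\theta|)$. Every critical point other than those in statement 3 has a direction of negative curvature, and this forces instability. The full proof is in Appendix D. ∎

For reversible $P$ we have $\tilde E=E$, and by the Eckart–Young theorem the limit in statement 3 minimizes $E$ globally. If $\gamma>0$, $P$ is doubly stochastic and $RR^T=I$, the limit spans the top-$k$ eigenspace of $P$. Under the gap condition, this strengthens the spectral theorem of Tang and Munos, which gives monotonicity of a trace objective for symmetric $P$ and an infinitely fast head.

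## 6 Discussion on related work

**End-to-end linear TD.** The closest work is Tang and Munos (2023). The gradient structure of TD on reversible chains is due to Ollivier (2018). Lyle et al. (2021) analyze the features with essentially fixed heads. Le Lan et al. (2023) show that critical representations span invariant subspaces of the matrix in Theorem 3. For two time-scale dynamics with $R=I$, uniform $d$ and real-diagonalizable $P$, they prove that non-top subspaces are unstable, which leaves convergence open. They also observe rotating features on a three-state cycle with $k<h$, a precursor of the example in Section 5. In Theorem 2, by contrast, there is one reward and it is exactly representable.

**TD with non-linear function approximation.** Tsitsiklis and Van Roy (1997) give a divergent example with a specially designed spiral approximator. Brandfonbrener and Bruna (2020) prove a norm bound for homogeneous models, and Lemma 2 uses the same computation. They also prove convergence when the condition number of the tangent kernel is everywhere below a reversibility coefficient. That hypothesis fails here, because the kernel $|w|^2I+\Phi\Phi^T$ degenerates at some parameters.

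Cai et al. (2019) and Agazzi and Lu (2022) obtain convergence in the lazy regime. Settai, Kozuno and Ito (2026) prove mean-field convergence with noise and regularization, to a biased limit. Li et al. (2026) analyze feature learning by ReLU critics on a constructed family of finite-horizon problems. These works treat richer networks, but they do not imply Theorem 1.

**Linear networks.** The conservation of $C$ is known from gradient training (Arora et al., 2018; Du et al., 2018). The saddle analysis in Appendix D follows Baldi and Hornik (1989). For gradient flow on two-layer linear networks, almost sure convergence to a global minimum is known (Chitour et al., 2018; Bah et al., 2022). Our contribution is therefore the non-reversible case.

Azulay et al. (2021) and Vega et al. (2026) describe balanced scalar-output networks as time-warped mirror flows. Bregman divergences are standard Lyapunov functions for mirror dynamics with monotone operators (Mertikopoulos and Staudigl, 2018). These two ideas motivate the function $B$ in Appendix B. We must in addition handle a general imbalance matrix and repeated returns to $w\approx0$. The correction in Theorem 1 is Powell's (1970) symmetric secant update, applied to the symmetric part of $A$.

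## 7 Conclusion

For a scalar reward, end-to-end linear TD finds the value function on any chain when the imbalance is below a threshold, and it can cycle above that threshold. For multiple rewards, our guarantee needs a spectral gap and holds in a neighborhood of reversibility that we have not quantified. We leave open whether small imbalance suffices on every chain when $k\ge h\ge2$. Our results concern the expected dynamics, and we have not analyzed sampled updates.

## References

- Absil, Mahony and Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.
- Agazzi and Lu (2022). Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. arXiv:1905.10917.
- Arora, Cohen and Hazan (2018). On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*.
- Azulay et al. (2021). On the implicit bias of initialization shape: beyond infinitesimal mirror descent. *ICML*.
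- Bah, Rauhut, Terstiege and Westdickenberg (2022). Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. arXiv:1910.05505.
- Baldi and Hornik (1989). Neural networks and principal component analysis. *Neural Networks* 2.
- Brandfonbrener and Bruna (2020). Geometric insights into the convergence of nonlinear TD learning. arXiv:1905.12185.
- Cai, Yang, Lee and Wang (2019). Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027.
- Chitour, Liao and Couillet (2018). A geometric approach of gradient descent algorithms in linear neural networks. arXiv:1811.03568.
- Du, Hu and Lee (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- Le Lan et al. (2023). Bootstrapped representations in reinforcement learning. arXiv:2306.10171.
- Lee, Panageas, Piliouras, Simchowitz, Jordan and Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* 176.
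- Li, Zhang, Zou and Zhang (2026). On the feature evolution of temporal difference learning. arXiv:2611.04158.
- Lyle, Rowland, Ostrovski and Dabney (2021). On the effect of auxiliary tasks on representation dynamics. *AISTATS*.
- Mertikopoulos and Staudigl (2018). Stochastic mirror descent dynamics and their convergence in monotone variational inequalities. arXiv:1710.01551.
- Ollivier (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
- Powell (1970). A new algorithm for unconstrained optimization. In *Nonlinear Programming*.
- Settai, Kozuno and Ito (2026). On the convergence of semi-gradient TD: a mean field perspective. arXiv:2610.20014.
- Tang and Munos (2023). Towards a better understanding of representation dynamics under TD-learning. arXiv:2305.18491.
- Tsitsiklis and Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42.
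- Vega, Molinari, Rosasco and Villa (2026). Optimization by reparametrization: time-warped mirror flows with singular geometry. arXiv:2610.07040.

# Appendices

## A Proof of the preliminary lemmas

Throughout, $b=AV$.

**Proof of Lemma 1.** Let $y=(I-\gamma P)x$ and $|x|_D^2=\langle x,Dx\rangle$. Jensen's inequality and stationarity give $|x-y|_D\le\gamma|x|_D$. Squaring,
$$2\langle x,Dy\rangle\ge|y|_D^2+(1-\gamma^2)|x|_D^2\ge|Dy|^2/d_{\max}+(1-\gamma^2)d_{\min}|x|^2.$$
Divide by $d_{\max}$. The consequences follow from the AM–GM and Cauchy–Schwarz inequalities. ∎

**Proof of Lemma 2.** Both $\Phi^T\Phi$ and $ww^T$ have derivative $wg^T\Phi+\Phi^Tgw^T$. Next,
$$\tfrac d{dt}|w|^2=2\langle U,g\rangle\le4|U||V|-\chi^2|U|^2,$$
$$|U|^2=\operatorname{Tr}(w^TCw)+|w^Tw|^2\ge|w|^4/h-\|C\||w|^2.$$
So $|w|$ decreases whenever it is large. Finally, $|\Phi|^2=|w|^2+\operatorname{Tr}C$. ∎

We use two standard tools. The first is Łojasiewicz's argument (see Absil et al., 2005).

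**Lemma 3.** *Let $F$ be smooth and satisfy $|\nabla F+f|\le\frac12|f|$ along a trajectory of (2). Then $\dot F\le-\frac12|f|^2$ and $f(\theta_t)\to0$. If $F$ is analytic near the set of limit points of the trajectory, then the trajectory converges.*

*Proof.* The first claim follows from Cauchy–Schwarz. By boundedness, $F$ decreases to some $F_\infty$, and $|f|^2$ is integrable and uniformly continuous in time. Hence $f\to0$.

If $F=F_\infty$ at a finite time, the trajectory is stationary. Otherwise, Łojasiewicz's gradient inequality on the compact limit set gives $(F-F_\infty)^\mu\le\text{const}\cdot|\nabla F|$ for some $\mu\in(0,1)$ and all large $t$. Then $|f|\le-\text{const}\cdot\frac d{dt}(F-F_\infty)^{1-\mu}$, so the trajectory has finite length. ∎

The second is Theorem 2 of Lee et al. (2019). It concerns a $C^1$ map with everywhere invertible Jacobian. The points whose iterates converge to a fixed point at which the Jacobian has an eigenvalue of modulus greater than one form a null set.

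Call a critical point *unstable* if the Jacobian of $f$ there has an eigenvalue with positive real part. Applying the theorem to the time-one map of (2) gives the following.

**Lemma 4.** *The initializations that converge to an unstable critical point form a null set.*

## B Proof of Theorem 1

Dividing $\Phi$ and $w$ by $|V|^{1/2}$ and rescaling time, we may assume $|V|=1$. Put $\rho=|w|$ and $K=\rho^2I+\Phi\Phi^T$. Since $\Phi^T\Phi\preceq ww^T+\delta I$,
$$\dot U=Kg,\qquad|f|^2=\langle g,Kg\rangle,\qquad\|K\|\le2\rho^2+\delta,\qquad|U|^2\le\rho^2(\rho^2+\delta).\tag{4}$$
We prove that $\theta_t$ converges, in B.1 for $\iota<1$ and in B.2–B.3 for $\iota=1$. We classify the limits in B.4.

### B.1 Convergence when $\iota<1$

Let $e_\perp=e-\langle e,V\rangle V$. Since $\langle V,JV\rangle=0$,
$$r:=\nabla_U\tilde E+g=Je_\perp-\langle e_\perp,JV\rangle V.$$
The number $|e_\perp|$ is the area of the parallelogram spanned by $e$ and $V=e+U$. Hence $|e_\perp|\le|e|\min(1,|U|)$. Using $|e|\le\|A^{-1}\||g|$, we get
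$$|r|\le\tfrac\iota5\min(1,|U|)\,|g|.$$

Now $|\nabla_\theta\tilde E+f|^2=\langle r,Kr\rangle$. By (4), this is at most $\frac3{25}\rho^2|g|^2$ when $\rho^2\ge\delta$, and at most $\frac6{25}(\iota\delta)^2\rho^2|g|^2$ otherwise. Since $\iota\delta\le1$, both bounds are at most $\frac14|f|^2$. As $\tilde E$ is a polynomial, Lemma 3 gives strict decrease and convergence.

### B.2 Three lemmas for $\iota=1$

Only the inequality $C\preceq\delta I$ is used below, so we may set $\delta=10^{-4}\chi^2$. Let $\bar\rho=\limsup_t\rho_t$. Where $w\ne0$, define
$$z=\Phi w/\rho,\qquad\Pi=I-ww^T/\rho^2,\qquad N=\Phi\Pi\Phi^T,\qquad c=|z|^2-\rho^2=w^TCw/\rho^2.$$
Then $U=\rho z$ and $c\le\delta$. Also $\|N\|\le\delta$, because $\Pi\Phi^T\Phi\Pi=\Pi C\Pi$. From (2),
$$\dot\rho=\langle z,g\rangle,\qquad\dot z=\rho g+Ng/\rho,\qquad\dot c=2\langle z,Ng\rangle/\rho.$$
For a fixed vector $y$, put $H_y=\langle y,z\rangle-\rho^3/3$ and $W_y=\langle y-U,g\rangle$. Then
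$$\dot H_y=\rho W_y+\langle y,Ng\rangle/\rho.\tag{5}$$

Let $\rho_*=\rho_*(c)$ be the positive solution of $c=\rho_*^{-2}-\rho_*^2$, and let $z_*=V/\rho_*$. Thus
$$|z|^2-|z_*|^2=\rho^2-\rho_*^2.\tag{6}$$
Define
$$B=\tfrac12\rho_*|z-z_*|^2+\tfrac16(\rho-\rho_*)^2(2\rho+\rho_*).$$

**Lemma 5.** *We have $|V-\rho_*z|\le2|e|$. Whenever $\rho\ge\frac1{10}$, we have $\dot B\le-\frac1{40}\chi^2|e|^2$. If $\rho_t\ge\frac1{10}$ for all large $t$, then $\theta_t$ converges.*

*Proof.* By (6), the two terms on the right of
$$|U|-1=(\rho-\rho_*)|z|+\rho_*(|z|-|z_*|)$$
have the same sign. So $|\rho-\rho_*||z|\le\big||U|-1\big|\le|e|$. The first claim follows because $V-\rho_*z=e+(\rho-\rho_*)z$.

Expanding $B$ and using (6) gives $B=\rho_*^{-1}-\rho_*^3/3-H_V$. The derivative of $\rho_*^{-1}-\rho_*^3/3$ with respect to $c$ is $\rho_*/2$. By (5) and Lemma 1,
$$\dot B=-\rho\langle e,g\rangle-\frac{\langle V-\rho_*z,Ng\rangle}\rho\le-\Big(\rho-\frac{2\delta}{\chi\rho}\Big)\langle e,g\rangle.$$
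For $\rho\ge\frac1{10}$ the bracket is at least $\frac1{20}$, and $\langle e,g\rangle\ge\frac12\chi^2|e|^2$. This proves the second claim.

Along the trajectory, $\rho$, $|z|$, $\rho_*$ and $1/\rho_*$ are bounded. We also have
$$|z-z_*|\le\frac{2|e|}{\rho_*},\qquad|\rho-\rho_*|\le\frac{|z|+|z_*|}{\rho_*}|z-z_*|,\qquad|e|\le\rho_*|z-z_*|+|\rho-\rho_*||z|.$$
Hence $B$ and $|e|^2$ are comparable. If $\rho\ge\frac1{10}$ eventually, both decay exponentially, and so does $|\dot\theta|$. ∎

**Lemma 6.** *If $\bar\rho^2\le\chi^2/12$, then $\theta_t$ converges.*

*Proof.* For large $t$ we have $\rho^2+\delta\le\chi^2/8\le|b|/4$. By (4) and $\|A\|\le2$,
$$\langle AU,KAU\rangle\le8\rho^2(\rho^2+\delta)^2\le\tfrac12\rho^2|b|^2\le\tfrac12\langle b,Kb\rangle.$$
Let $p=\langle U,b\rangle$, and note that $\langle b,Kb\rangle=\rho^2|b|^2+|\Phi^Tb|^2\ge2|b||p|$. Since $b-g=AU$,
$$2\dot p=2\langle b,Kg\rangle=\langle b,Kb\rangle+\langle g,Kg\rangle-\langle AU,KAU\rangle\ge|b||p|+|\dot\theta|^2.$$
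Because $p$ is bounded, it must be non-positive at all these times, and it tends to zero exponentially. Moreover $\int_t^\infty|\dot\theta|^2\le2|p_t|$. Applying Cauchy–Schwarz on unit time intervals shows that the trajectory has finite length. ∎

**Lemma 7.** *There is no vector $y$ for which $a=|y|^{1/2}$ satisfies $\chi/2\le a<2\bar\rho$ and, for some $W_0>0$ and all large $t$,*
$$W_y\ge W_0\qquad\text{and}\qquad W_y\ge\tfrac\chi6\max(a,\rho)\,|g|.\tag{7}$$

*Proof.* Suppose $y$ exists. We consider only times after which (7) holds, and drop the subscript $y$. Put $s=\sqrt\delta\,|y|=\chi a^2/100$. By (7),
$$|\langle y,Ng\rangle|\le a^2\delta|g|\le\frac{0.06\,sW}{\max(a,\rho)}.\tag{8}$$

*Step 1: eventually $|H|\le\sqrt2s$.* Let $\xi=\Phi^Ty-\frac13\rho^2w$, which is smooth even at $w=0$. For $w\ne0$,
$$|\xi|^2=H^2+\langle y,Ny\rangle\in[H^2,H^2+s^2],\qquad\dot\xi=Ww-\tfrac13\rho^2\Pi\Phi^Tg.$$
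Hence, by (8),
$$\Big|\tfrac12\tfrac d{dt}|\xi|^2-\rho WH\Big|=\tfrac13\rho^2|\langle y,Ng\rangle|\le0.02\,s\rho W.$$

The bound $|\xi|\le|y|\sqrt{\rho^2+\delta}+\rho^3/3$ tends to $s$ as $\rho\to0$. So on the region $|\xi|^2\ge2s^2$ we have $\rho\ge\rho_1$ for a constant $\rho_1>0$. On that region we also have $|H|\ge s$, and therefore
$$\operatorname{sign}(H)\,\tfrac d{dt}|\xi|^2\ge s\rho_1W_0.$$
If the trajectory were ever in the region with $H>0$, it would stay there and $|\xi|$ would diverge, contradicting Lemma 2. Thus $|\xi|^2$ decreases at a fixed positive rate whenever it is at least $2s^2$. It follows that $|\xi|^2\le2s^2$ for all large $t$, which proves the step.

*Step 2: $H$ later increases by more than $3s$.* Since $\bar\rho>a/2$, there is a later time with $\rho\ge a/2$. While $\rho\ge a/4$, equations (5) and (8) give
$$\dot H\ge\Big(1-\frac{0.96\,s}{a^3}\Big)\rho W\ge0.98\,\rho W,$$
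where we used $s/a^3=\chi/(100a)\le0.02$. As $H$ is bounded, $\rho$ must reach $a/4$ in finite time.

Until then, $\delta\le64\cdot10^{-4}\rho^2$, so $|z|\le1.01\rho$. By (7),
$$|\dot\rho|\le|z||g|\le\frac{6.06\,\rho W}{\chi a}\le\frac{7\dot H}{\chi a}.$$
Since $\rho$ falls by at least $a/4$, the function $H$ increases by at least $\chi a^2/28>3s$. This contradicts Step 1, because $2\sqrt2<3$. ∎

### B.3 Convergence when $\iota=1$

By Lemmas 5 and 6, it suffices to rule out the following situation: $\rho<\frac1{10}$ at arbitrarily large times, and $\bar\rho^2>\chi^2/12$. We do this by constructing a vector $y$ forbidden by Lemma 7.

**Case 1: $3\bar\rho^2\ge1$.** Evaluating $C$ at a time with $\rho<\frac1{10}$ gives $C\succeq-0.01I$. Hence $|c|\le0.01$ whenever $w\neq0$. Since $|U|$ is the geometric mean of $\rho^2$ and $\rho^2+c$, we have $\big||U|-\rho^2\big|\le0.01$. Likewise $\rho_*\in[0.99,1.01]$.

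We claim that $|e|>\frac13$ at all times. If $|e|\le\frac13$, then $\rho\in[0.8,1.17]$, and Lemma 5 gives
$$B\le\frac{(2/3)^2}{2\cdot0.99}+\frac{0.21^2\cdot3.35}6<\frac13.$$
On the other hand, at $\rho=\frac1{10}$ we have $|z|\le0.11$ and $|z_*|\ge0.99$, so $B\ge0.495\cdot0.88^2>\frac13$. Since $B$ cannot increase while $\rho\ge\frac1{10}$, the trajectory could never return to $\rho=\frac1{10}$. This contradiction proves the claim.

It follows that $\rho^2\le|e|+1.01\le13|e|^2$, so $\max(1,\rho)\le6|e|$. Take $y=V$, for which $a=1\in[\chi/2,2\bar\rho)$. Lemma 1 gives $W_V\ge\chi^2/18$ and $W_V\ge\chi|e||g|$. So (7) holds.

**Case 2: $3\bar\rho^2<1$.** The norm of $(A+\lambda I)^{-1}b$ is continuous in $\lambda\ge0$. It equals $1$ at $\lambda=0$ and tends to $0$ as $\lambda\to\infty$. Choose $\lambda$ so that $y=(A+\lambda I)^{-1}b$ has $|y|=a^2=3\bar\rho^2$. Then $\chi/2<a<2\bar\rho$. For large $t$ we have $\rho\le a$ and $|U|\le\rho^2+\delta\le|y|/2$.

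Put $x=y-U$ and $\ell=\lambda+\chi^2/4$. Then
$$g=Ax+\lambda y,\qquad|x|\ge|y|/2,\qquad\langle x,y\rangle\ge|y|^2/2.$$
By Lemma 1,
$$2W_y\ge|Ax|^2+\ell|y|^2.\tag{9}$$
This gives the first half of (7).

Next, $V=y+\lambda A^{-1}y$, so $1\le(1+2\lambda/\chi^2)a^2\le4\ell a^2/\chi^2$. Thus $\ell^{-1/2}\le2a/\chi$. Using (9), AM–GM and $2\le4a/\chi$,
$$a^2|g|\le|y||Ax|+\lambda|y|^2\le(\ell^{-1/2}+2)W_y\le\frac{6a}\chi W_y.$$
Since $\rho\le a$, this is the second half of (7).

Both cases contradict Lemma 7, so $\theta_t$ converges.

### B.4 The limits

The limit $(\Phi,w)$ is a critical point, so $gw^T=0$ and $\Phi^Tg=0$.

If $w\ne0$, then $g=0$, so $U=V$. Also $K_t\to K_\infty\succ0$. From $\dot e=-K_tAe$ we get
$$\tfrac d{dt}\langle e,K_\infty^{-1}e\rangle=-2\langle e,Ae\rangle+o(|e|^2),$$
so $e\to0$ exponentially.

If $w=0$, then $\Phi^Tb=0$, that is, $\Phi^TDR=0$. The linearized system is
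$$\dot X=bv^T,\qquad\dot v=X^Tb-\Phi^TA\Phi v.$$
Let $(\mu,v)$ be a complex eigenpair of $\Phi^TA\Phi$. By Lemma 1, either $\mu=0$ or $\operatorname{Re}\mu>0$. Each root $\zeta$ of
$$\zeta^2+\mu\zeta-|b|^2=0$$
is an eigenvalue of the linearization, with eigenvector $(bv^T/\zeta,v)$.

The roots are $\zeta$ and $-|b|^2/\zeta$. Their real parts have opposite signs unless both roots are imaginary. In that case $\zeta=i\nu$ and $\mu=-i(\nu+|b|^2/\nu)$ is imaginary and nonzero, which is impossible. So the limit is unstable, and Lemma 4 completes the proof. ∎

## C Proof of Theorem 2

**Reduction to a plane.** Here $A=I-\gamma P$ and $\chi=\sin(2\pi/n)<2\cdot10^{-4}$. The plane spanned by the first Fourier modes of the cycle is invariant under $P$, and so is its orthogonal complement. Choose the reward so that $V$ is a unit vector in this plane.

Identify the plane isometrically with $\mathbb C$ so that $V=1$ and $P$ multiplies by $\gamma-i\chi$. Then $A$ multiplies by $\chi\omega$, where $\omega=\chi+i\gamma$ has modulus one. For $\Phi=\phi\in\mathbb C$, rescaling time turns (2) into
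$$\dot\phi=w\,\omega e,\qquad\dot w=\langle\phi,\omega e\rangle,\qquad e=1-w\phi.\tag{10}$$
This vector field is odd in $(\phi,w)$. We work on the invariant surface $|\phi|^2-w^2=r^2$, with $r=100\chi<0.02$. The function $H=\operatorname{Re}\phi-w^3/3$ satisfies
$$\dot H=\chi w|e|^2.$$
We also use a transversality property.

(T) If $w=0$ and $|\operatorname{Re}\phi|\le r/2$, then $\dot w=\chi\operatorname{Re}\phi+\gamma\operatorname{Im}\phi$ is nonzero and has the sign of $\operatorname{Im}\phi$.

**One excursion.** For $x\in[-r/2,0]$, start at $w_0=0$ and $\phi_0=x+i\sqrt{r^2-x^2}$. By (T), $w$ becomes positive. Let $(0,t_1)$ be the maximal interval on which $w>0$ and $H<r/2$. On it we use the clock $\tau=\int w\,dt$.

On this interval $|H|\le r/2<0.01$. Also $w^3/3=\operatorname{Re}\phi-H\le w+0.03$, which gives $w<1.75$. Substituting $\operatorname{Re}\phi=H+w^3/3$ and $|\phi|^2=w^2+r^2$, we obtain
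$$\begin{aligned}
|1-\phi|^2&=1+r^2-2H+w^2-\tfrac23w^3<1.36,\\
|e|^2&=1-2wH+r^2w^2+\tfrac13w^4\in[0.965,\,4.2],\\
\langle1-\phi,e\rangle&=1-(1+w)H+r^2w+\tfrac13w^3(2-w)>0.97.
\end{aligned}$$
In particular $\phi\ne1$ and $|1-\phi||e|<2.4$. The continuous argument $\vartheta=\arg(1-\phi)$ starts in $(-\pi/2,0)$ and satisfies
$$\frac{d\vartheta}{d\tau}=-\frac{\operatorname{Im}\big(\omega e\,\overline{(1-\phi)}\big)}{|1-\phi|^2}\le-\frac{0.97\gamma-2.4\chi}{1.36}<-0.7.$$

The argument cannot reach $-2\pi$. At such a time $\phi$ would be real, with $\phi<1$ and $|\phi|\ge r$. If $\phi\le-r$, then $H\le-r$. If $r\le\phi<1$, then $H\ge\phi-\phi^3/3\ge2r/3$. Both contradict $|H|\le r/2$.

So the interval has $\tau$-length less than $2\pi/0.7<9$. The total increase $\Delta(x)$ of $H$ therefore satisfies
$$0<\Delta(x)\le9\cdot4.2\,\chi<r/2.$$
In particular, the interval cannot end through the constraint $H<r/2$.

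Suppose $t_1=\infty$. Then $\int w\,dt<\infty$, so $\phi$ converges. Hence $w=\sqrt{|\phi|^2-r^2}$ converges, and its limit is zero. By (T), $\dot w$ then has a nonzero limit, which is impossible.

Thus $t_1<\infty$ and $w_{t_1}=0$. By (T), $\dot w_{t_1}<0$ and $\operatorname{Im}\phi_{t_1}<0$. Both crossings of $w=0$ are transversal, so $\Delta$ is continuous in $x$.

**Closing the orbit.** The function $2x+\Delta(x)$ is positive at $x=0$ and negative at $x=-r/2$. At one of its zeros we have $\operatorname{Re}\phi_{t_1}=x+\Delta(x)=-x$, and hence $(\phi_{t_1},w_{t_1})=-(\phi_0,w_0)$. Since the vector field is odd, the orbit has period $2t_1$. Along it, $\delta=r^2=10^4\chi^2$ and $|e|\ge\sqrt{0.965}>0.98$.

**Attraction.** For the three-dimensional system (10), two Floquet multipliers equal one. They come from the flow direction and from the conserved quantity. By Liouville's formula, the third is
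$$\exp\Big(-\chi\int_0^{2t_1}(2w^2+|\phi|^2)\,dt\Big)<1.$$
Perturbations $X$ of $\Phi$ orthogonal to the plane decouple at first order. They obey $\dot X=-w^2AX/\chi$, which contracts strictly over a period by Lemma 1.

Thus, within the level set of $C$, the Poincaré map has a fixed point with spectral radius less than one. By the implicit function theorem, this attracting fixed point persists under small changes of the level and of the chain. The map remains a contraction on a common neighborhood in a suitable norm. Taking the union over nearby levels gives the required open set. ∎

## D Proof of Theorem 3

The matrices $A$ and $V$ depend continuously on $(P,R)$ near $(P_0,R_0)$. We shrink the neighborhood finitely many times, and all constants in Steps 1–3 are uniform over it. By Lemma 2, the trajectories from $\Theta$ stay in a compact subset of a fixed open ball $\mathcal B$.

**Step 1: critical predictions.** Let $\sigma_1^2>\dots>\sigma_m^2$ be the positive eigenvalues of $V_0^TA_0V_0$. The matrix $G=V^TA^TV$ has rank $m$ and has simple real eigenvalues near these. Choose unit eigenvectors $v_1,\dots,v_m$ continuously. They span the row space of $V$.

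For $S\subseteq\{1,\dots,m\}$, let $Q_S$ be the orthogonal projector onto $\operatorname{span}\{v_i:i\in S\}$, and let $U_S=VQ_S$. This matrix has rank $|S|$. Define
$$\mathcal F(U)=\big((V-U)U^T,\ U^TA(V-U)\big).$$
Since $(I-Q_S)GQ_S=0$, we have $\mathcal F(U_S)=0$.

**Step 2: an error bound.** We show that on $\mathcal B$,
$$\min_S|U-U_S|\le\text{const}\cdot|\mathcal F(U)|\le\text{const}\cdot|f(\theta)|.\tag{11}$$
The second inequality holds because $\mathcal F(U)=(A^{-1}\dot\Phi\Phi^T,\ w^T\dot w)$.

For the first, begin with the reference problem. Multiplying $U$ and $V$ by $A_0^{1/2}$ reduces the study of $\mathcal F$ to the case $A=I$. Suppose $\mathcal F(U)=0$, and let $Q$ project onto the row space of $U$. The first equation gives $U=VQ$. The second then says that $Q$ commutes with $V^TV$. Hence $U$ is one of the $U_S$.

We next check that the derivative of $\mathcal F$ at $U_S$ is injective. Use singular bases of $V$, and pad all matrices with zeros to make them square. Then $U_S=\operatorname{diag}(a_i)$ and $V-U_S=\operatorname{diag}(a_i')$, where $\{a_i,a_i'\}=\{0,\sigma_i\}$ and $\sigma_i=0$ for $i>m$. A matrix $X$ in the kernel of the derivative satisfies
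$$a_jX_{ij}=a_i'X_{ji},\qquad a_i'X_{ij}=a_jX_{ji}\qquad\text{for all }i,j.$$
If $X_{ij}\ne0$, these equations for $(i,j)$ and $(j,i)$ force $a_j=a_i'$ and $a_i=a_j'$. Hence $\sigma_i=\sigma_j$. An unpadded entry has $\min(i,j)\le m$, so $i=j\le m$. Then $a_i=a_i'$, which is impossible.

Now take small fixed balls around the reference zeros. For nearby problems, the derivative of $\mathcal F$ on each ball stays close to a fixed injective map. Hence $|\mathcal F(U)|\ge\text{const}\cdot|U-U_S|$ there. Outside these balls, $|\mathcal F|$ is bounded below on bounded sets, by compactness. This proves (11).

**Step 3: the corrected error.** Fix a smooth bump function $\beta$ equal to one near the origin. Take its support small enough that the translates to the points $U_S$ are disjoint. Set
$$\tilde E(U)=E(U)-\sum_S\beta(U-U_S)\,\big\langle J(V-U_S),\,U-U_S\big\rangle.$$
Then $\sup|\tilde E-E|=O(\|J\|)$. Since $\nabla_UE+g=Je$, the residual $r=\nabla_U\tilde E+g$ vanishes at every $U_S$ and is $O(\|J\|)$-Lipschitz. By (11), $|r|=O(\|J\|\,|f|)$.

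We have $\nabla_\theta\tilde E+f=(rw^T,\Phi^Tr)$, and $J\to0$ as $P\to P_0$. So, in a small enough neighborhood,
$$|\nabla_\theta\tilde E+f|\le\tfrac12|f|\qquad\text{on }\mathcal B.\tag{12}$$
Lemma 3 gives statement 1 and $f\to0$. By (11), $U_t$ converges to some $U_S$. Near $U_S$ the function $\tilde E$ is a polynomial, so Lemma 3 also gives statement 2.

**Step 4: negative curvature.** Consider a limit $(\Phi,w)$ with $\Phi w=U_S$ and $S\ne S_*:=\{1,\dots,\min(k,m)\}$. The Hessian of $\tilde E$ in $\theta$ has quadratic form
$$q(X,Y)=\langle Z,AZ\rangle-2\langle g,XY\rangle,\qquad Z=Xw+\Phi Y.$$
We show that $q$ takes a negative value.

Suppose first that $|S|<k$. Then $S\ne\{1,\dots,m\}$, so $g\ne0$. Choose vectors $x,y$ with $x^Tgy>0$. Since $\Phi w$ has rank less than $k$, some unit vector $u$ satisfies $\Phi u=0$ or $u^Tw=0$. In the first case take $(X,Y)=(xu^T,t\,uy^T)$, and in the second take $(t\,xu^T,uy^T)$. Then $Z$ does not depend on $t$, so $q<0$ for large $t$.

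Suppose now that $|S|=k$. All factorizations of $U_S$ are related by $(\Phi,w)\mapsto(\Phi T,T^{-1}w)$, and the same substitution in $(X,Y)$ preserves $q$. So it suffices to treat one factorization. The one whose $w$ has rows $v_i^T$, $i\in S$, varies continuously with the problem. It therefore suffices to treat the reference problem, again reduced to $A=I$.

There, write $V=\sum_i\sigma_iu_iv_i^T$. Take $\Phi$ with columns $u_i$ and $w$ with rows $\sigma_iv_i^T$, for $i\in S$. Choose $i\in S$ and $j\notin S$ with $j<i$, and let $\mathbf e_i\in\mathbb R^k$ be the coordinate vector indexed by $i$. For $X=u_j\mathbf e_i^T$ and $Y=\sigma_i\mathbf e_iv_j^T$, we get
$$q=2\sigma_i(\sigma_i-\sigma_j)<0.$$

**Step 5: instability.** At such a limit, let $L$ be the Jacobian of $f$ and $M$ the Hessian of $\tilde E$. Linearizing (12) gives $|Mx+Lx|\le\frac12|Lx|$ for all $x$. Along $\dot x=Lx$, the form $q=\langle x,Mx\rangle$ therefore satisfies
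$$\dot q=2\langle Mx,Lx\rangle\le-|Lx|^2\le-\tfrac49|Mx|^2\le-\tfrac49\mu\,|q|,$$
where $\mu>0$ is the least modulus of a nonzero eigenvalue of $M$. A solution starting with $q<0$ grows exponentially, so the critical point is unstable.

By Lemma 4, almost every trajectory from $\Theta$ has $U_t\to U_{S_*}$. If $k\ge m$, then $U_{S_*}=V$. If $k\le m$, the limiting $\Phi$ spans $Vv_1,\dots,Vv_k$. These are the top $k$ eigenvectors of
$$VV^TA^T=(I-\gamma P)^{-1}RR^TD/d_{\max},$$
which has the same nonzero eigenvalues as $G$. This proves statement 3. ∎
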